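\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Exact Exponential Convergence Rate of the Random Feature Method
with tanh-Type Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

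\begin{document}
\maketitle

\begin{abstract}
The random feature method (RFM) with the tanh activation is observed to converge
exponentially, but the available bounds do not identify the exponent. We
determine it on every bounded Lipschitz domain $\Omega\subset\RR^d$, for
parameters in any symmetric convex body such as the customary box. Let
$D\subset\CC^d$ be the common domain of holomorphy of the features. We prove that
the interpolation spaces of the induced reproducing kernel Hilbert space are
described by holomorphic continuation to the sublevel sets of the extremal
function of $\overline\Omega$ in $D$. The eigenvalues governing the method
satisfy $\log\mu_j\sim-2\gamma j^{1/d}$, where
$\gamma=2\pi(d!/\Capa(\overline\Omega,D))^{1/d}$ and $\Capa$ is the
Bedford--Taylor capacity. The same holds for the logistic, softplus, SiLU and
arctan activations. For stable linear problems with analytic coefficients and
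piecewise analytic geometry, the unregularized least-squares RFM solution attains
the optimal error $\exp(-(\gamma+o(1))m^{1/d})$. It uses $m$ features and only
$m+o(m)$ collocation points, all drawn independently from suitable deterministic
densities. We also obtain the exact rates for analytic solutions outside the
Hilbert space.
\end{abstract}

\section{Introduction}

The random feature method (RFM) \cite{CCEY} solves a linear boundary value
problem
\begin{equation}\label{eq:pde}
\cL u^*=f^*\ \text{ in }\Omega,\qquad \cB u^*=g^*\ \text{ on }\partial\Omega
\end{equation}
by least-squares collocation in the space
\[
\Sigma_m=\operatorname{span}\{\sigma(k_i\cdot x+b_i):1\le i\le m\}.
\]
The parameters $\theta_i=(k_i,b_i)$ are drawn at random from a bounded set
$\Theta\subset\RR^{d+1}$ and then frozen. The usual choice is $\sigma=\tanh$
with $\Theta$ a box, and the errors are seen to fall exponentially.

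Chen, Luo and Peng \cite{CLP} relate this behavior to the eigenvalues $\mu_j$ of
a kernel operator. On the unit ball of the reproducing kernel Hilbert space
(RKHS) $\cH$ of the features, they place the squared error of best approximation
between $\mu_{m+1}$ and a multiple of $\mu_{\lfloor cm/\log m\rfloor}$. For
analytic $\sigma$ they prove $\mu_j\le Ce^{-cj^{1/d}}$ with an unspecified $c>0$.
Three questions remain. Which solutions does a hypothesis on $\cH$ cover? What is
the true rate, and how does it depend on $\Omega$, $\Theta$ and $\sigma$? Does
the least-squares solution attain it? The last question is the open problem
stated in \cite{CLP}.

We answer these questions for tanh and four other standard activations. Let
$\pm i\tau$ be the singularities of $\sigma$ nearest to the real axis, so that
$\tau=\pi/2$ for tanh. The answers are expressed through
\begin{equation}\label{eq:D}
D=\{z\in\CC^d:\ k\cdot z+b\ne i\tau\ \text{ for all }(k,b)\in\Theta\},
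\qquad
\gamma=2\pi\left(\frac{d!}{\Capa(\overline\Omega,D)}\right)^{1/d}.
\end{equation}
Precise statements are in Section~\ref{sec:main}.

\begin{itemize}
\item \textbf{Identification of the function spaces.}
Let $\omega$ be the relative extremal function of $\overline\Omega$ in $D$, and
let $0<\alpha\le1$. A function lies in the interpolation spaces $\cH^s$ for all
$s<\alpha$ if and only if it extends holomorphically to
$D_\alpha=\{\omega<\alpha\}$ (Theorem~\ref{thm:spaces}).

\item \textbf{The exact eigenvalue decay.}
In every Sobolev norm, and in the residual norm of every stable problem,
\[
\mu_j=\exp\bigl(-(2\gamma+o(1))j^{1/d}\bigr)
\]
(Theorem~\ref{thm:weyl}). For wide parameter ranges, $\gamma$ is given
asymptotically by an elementary volume (Theorem~\ref{thm:wide}).

\item \textbf{The exact rate of the least-squares estimator.}
For analytic problems, independent sampling with $m+o(m)$ collocation points
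gives the worst-case error $\exp(-(\gamma+o(1))m^{1/d})$ on the unit ball of
$\cH$. The same estimator has the optimal error
$\exp(-(\alpha\gamma+o(1))m^{1/d})$ for solutions bounded and holomorphic in
$D_\alpha$, for all $\alpha\in(0,1)$ (Theorem~\ref{thm:ls} and
Corollary~\ref{cor:rate}). Every solution analytic on $\overline\Omega$ is in
one of these classes.
\end{itemize}

Functions in $\cH$ are clearly holomorphic in $D$. The difficulty is the
converse. In several variables, superpositions of functions with poles on
hyperplanes need not account for all holomorphic functions on the complement of
those hyperplanes. Moreover, each tanh feature ties infinitely many poles to one
real coefficient. We isolate a single pole by M\"obius inversion. We then observe
that the parameters whose pole passes near a given point form a \emph{convex}
set. A partition of unity therefore produces a Cauchy--Fantappi\`e kernel whose
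parameters are arbitrarily close to $\Theta$.

\subsection{Related Work}

\textbf{Random-feature approximation.}
Ming and Yu \cite{MY1,MY2} prove spectral convergence for trigonometric features.
Optimal algebraic rates on Sobolev classes are obtained for sigmoidal and
analytic activations by Fu and Wang \cite{FW} and by Li, Mao and Xu \cite{LMX1}.
On the sphere, where rotation invariance is available, Li, Mao and Xu
\cite{LMX2} relate the rates to the nearest poles of the activation. Our setting
has no such symmetry.

\textbf{Spectral analysis of analytic kernels.}
Upper bounds $Ce^{-cj^{1/d}}$ appear in \cite{Volkov,LW,CLP}. For the Cauchy
kernel in one variable, the link between singular values and condenser capacity
is classical; see \cite{BTo}. The widths of the class of \emph{all} bounded
holomorphic functions on a domain were determined by Zakharyuta and Nivoche, and
by Bandtlow and Nivoche \cite{Niv,BN}. We use their theorem. What we add is that
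neurons with real, bounded parameters fill this class on the exponential scale.
The argument follows the idea behind the Martineau--Aizenberg duality and its
extension to $\CC$-convex sets \cite{APS}. We know of no earlier identification
of the exponent for these features on a Euclidean domain.

\textbf{Least squares and collocation.}
Independent Christoffel sampling gives stable least squares with $O(m\log m)$
points \cite{CM}. Linghu and Wang \cite{LW} adapt it to the RFM, with a density
that depends on the realized features. Minimal oversampling is possible with
dependent points \cite{CD}. We keep all samples independent and accept a loss
that does not affect the exponent. The use of Fekete points and of the
plurisubharmonicity of log-determinants is borrowed from the theory of
interpolation nodes; see Berman \cite{Berman}.

\subsection{Notations}

Throughout, $\Omega\subset\RR^d$ is a bounded Lipschitz domain and
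$K=\overline\Omega$. The product $k\cdot z=\sum_jk_jz_j$ is bilinear. We write
$\|f\|_E=\sup_E|f|$ for a set $E$, and $B_H$ for the unit ball of a normed space
$H$. The Kolmogorov width $d_n(A;Y)$ is the infimum of
$\sup_{f\in A}\dist_Y(f,V)$ over subspaces $V$ of dimension at most $n$ in the
completion of $Y$. Real spaces and functionals are complexified when they are
applied to holomorphic functions. We abbreviate plurisubharmonic to psh and
normalize $dd^c$ by $(dd^c\log|z|)^d=(2\pi)^d\delta_0$. The constant $C$ may
change from line to line, and $a\lesssim b$ means $a\le Cb$.

Sections~\ref{sec:pre} and~\ref{sec:setting} give the background and the
setting. The results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:analysis}. Section~\ref{sec:concl} concludes.
Appendix~\ref{app:aux} proves the auxiliary inequalities, and
Appendix~\ref{app:wide} proves Theorem~\ref{thm:wide}.

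\section{Preliminaries}\label{sec:pre}

\subsection{Extremal Functions and Widths}\label{sec:extremal}

For a domain $G\subset\CC^d$ containing $K$, define
\begin{align*}
\omega_G&=\sup\{u:\ u\text{ psh on }G,\ u\le1,\ u|_K\le0\},\\
\Capa(K,G)&=\sup\Bigl\{\int_K(dd^cu)^d:\ u\text{ psh on }G,\ 0\le u\le1\Bigr\}.
\end{align*}
Suppose that $G$ is biholomorphic to a bounded domain and is hyperconvex, that
is, it has a bounded continuous psh exhaustion. Every point of $K$ lies in a
parallelepiped contained in $K$, so $K$ is regular and not pluripolar. The
following facts are standard \cite{BT,Klimek}. The function
$\omega_G:G\to[0,1)$ is continuous and psh, and it vanishes on $K$. The measure
$(dd^c\omega_G)^d$ is carried by $K$ and has mass $\Capa(K,G)\in(0,\infty)$. For
$0<\alpha<1$, the set $G_\alpha=\{\omega_G<\alpha\}$ is a relatively compact
pseudoconvex subdomain, and
\begin{equation}\label{eq:level}
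\omega_{G_\alpha}=\omega_G/\alpha,\qquad
\Capa(K,G_\alpha)=\alpha^{-d}\Capa(K,G).
\end{equation}

\begin{theorem}[{\cite{Niv,BN}}]\label{thm:BN}
If $G\supset K$ is a bounded, smooth, strictly pseudoconvex domain, then
\[
\lim_{n\to\infty}\frac{-\log d_n(B_{H^\infty(G)};C(K))}{n^{1/d}}
=2\pi\left(\frac{d!}{\Capa(K,G)}\right)^{1/d}.
\]
\end{theorem}

This is a special case of the main theorem of \cite{BN}, which allows any
strictly hyperconvex domain and any non-pluripolar compact subset.

\subsection{Two Inequalities for Analytic Functions}

The next two lemmas are classical. Their proofs are recalled in
Appendix~\ref{app:classical}.

\begin{lemma}\label{lem:small}
Let $E\subset\RR^p$ be the closure of a bounded Lipschitz domain and let
$U\subset\CC^p$ be a neighborhood of $E$. For every $\varepsilon\in(0,1)$ there
are a complex neighborhood $U_\varepsilon$ of $E$ and a constant $C$ such that
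\[
\|f\|_{U_\varepsilon}\le C\|f\|_{L^2(E)}^{1-\varepsilon}\|f\|_U^{\varepsilon},
\qquad f\in H^\infty(U).
\]
\end{lemma}

\begin{lemma}\label{lem:remez}
Suppose in addition that $E$ is convex. There is a constant $C$ such that, if
$f$ is holomorphic, $\|f\|_U\le1$ and $\|f\|_E\ge e^{-L}$ with $L\ge1$, then
\[
\bigl|\{x\in E:\ |f(x)|\le e^{-tL}\}\bigr|\le Ce^{-t/C},\qquad t>0 .
\]
\end{lemma}

\section{Problem Setting}\label{sec:setting}

\subsection{PDE Problem}

We use the framework of \cite{CLP}. The operators $\cL$ and $\cB$ in
\eqref{eq:pde} are linear differential operators. Fix probability measures
$\rho_I$ on $\Omega$ and $\rho_B$ on $\partial\Omega$, and a weight $\eta>0$.
The residual seminorm is given by
\[
\|u\|_{\cR_\eta}^2=\|\cL u\|_{L^2(\rho_I)}^2+\eta\|\cB u\|_{L^2(\rho_B)}^2 .
\]

\begin{definition}
A norm $\|\cdot\|_Y$ is \emph{admissible} if, for some integer $q\ge0$,
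\[
\|u\|_{L^2(\Omega)}\lesssim\|u\|_Y\lesssim\|u\|_{C^q(K)},\qquad u\in C^q(K).
\]
Problem \eqref{eq:pde} is \emph{stable} if $\|\cdot\|_{\cR_\eta}$ is admissible.
\end{definition}

The Sobolev norms $H^r(\Omega)$, $r\ge0$, are admissible. Uniquely solvable
second-order elliptic Dirichlet problems with smooth coefficients and boundary
are stable when $\rho_I$ and $\rho_B$ have densities bounded below; see
\cite[Section~4.2]{CLP}.

\subsection{Features and the RKHS}

Let $\Theta=-\Theta\subset\RR^{d+1}$ be compact and convex with nonempty
interior. Let $\rho_\Theta$ be a probability measure on $\Theta$ whose density
is bounded above and below. Put $\phi(x,\theta)=\sigma(k\cdot x+b)$ for
$\theta=(k,b)$. The RKHS $\cH$ consists of the functions
\[
f=\int_\Theta\phi(\cdot,\theta)a(\theta)\dd\rho_\Theta(\theta),
\qquad a\in L^2(\rho_\Theta),
\]
and $\|f\|_\cH$ is the least norm of such an $a$. For a Hilbert seminorm $Y$,
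let $\mu_1^Y\ge\mu_2^Y\ge\cdots$ be the eigenvalues of the operator on
$L^2(\rho_\Theta)$ with kernel
$\langle\phi(\cdot,\theta),\phi(\cdot,\theta')\rangle_Y$. They are the squared
singular values of the map $\cH\to Y$, so
\begin{equation}\label{eq:width}
\mu_{n+1}^Y=d_n(B_\cH;Y)^2 .
\end{equation}
For $Y=L^2(\Omega)$, let $e_j\in\cH$ be the corresponding singular functions,
orthonormal in $L^2(\Omega)$. The interpolation space $\cH^s$ consists of the
sums $\sum_ja_je_j$ with $\sum_ja_j^2(\mu_j^{L^2})^{-s}<\infty$. In particular,
$\cH^1=\cH$.

\subsection{Collocation-Based Estimator}

Draw $\theta_1,\dots,\theta_m$ from $p\dd\rho_\Theta$, draw $n_I$ points $x_i$
from $q_I\dd\rho_I$, and draw $n_B$ points $x_i'$ from $q_B\dd\rho_B$. All draws
are independent. The RFM solution $\hat u_m$ minimizes
\begin{equation}\label{eq:ls}
\frac1{n_I}\sum_{i=1}^{n_I}\frac{(\cL u(x_i)-f^*(x_i))^2}{q_I(x_i)}
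+\frac\eta{n_B}\sum_{i=1}^{n_B}\frac{(\cB u(x_i')-g^*(x_i'))^2}{q_B(x_i')}
\end{equation}
over $u\in\Sigma_m$. There is no regularization or truncation. The next
assumption is needed only for the results on $\hat u_m$.

\begin{assumption}\label{ass:analytic}
The coefficients of $\cL$ and $\cB$ are real analytic near $K$. Each of the pairs
$(E,\rho)=(K,\rho_I)$, $(\partial\Omega,\rho_B)$, $(\Theta,\rho_\Theta)$ is
\emph{piecewise analytic}. This means that $E$ is a finite union of images of
closed cubes under maps analytic near those cubes, and that the image of Lebesgue
measure under each map is at most $C\rho$.
\end{assumption}

The images may overlap. The geometric condition holds for polytopes and for
domains with analytic boundary, when the reference densities are bounded below.

\subsection{The Domain of the Features}

\begin{definition}
An activation is of \emph{tanh type} if it is one of the following.
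\[
\begin{array}{c|ccccc}
\sigma(t)&\tanh t&(1+e^{-t})^{-1}&\log(1+e^t)&t(1+e^{-t})^{-1}&\arctan t\\ \hline
\tau&\pi/2&\pi&\pi&\pi&1
\end{array}
\]
\end{definition}

Each of these extends holomorphically to the slit plane
$\Pi=\CC\setminus\{it:t\in\RR,\ |t|\ge\tau\}$. Since $s\Theta\subset\Theta$ for
$-1\le s\le1$, the set $D$ in \eqref{eq:D} can be written as
\begin{equation}\label{eq:D2}
\begin{aligned}
D&=\{z:\ k\cdot z+b\in\Pi\ \text{ for all }(k,b)\in\Theta\}\\
&=\{x+iy:\ |k\cdot y|<\tau\ \text{ whenever }(k,-k\cdot x)\in\Theta\}.
\end{aligned}
\end{equation}
For example, if $d=1$ and $\Theta=[-R,R]^2$, then
$D=\{x+iy:|y|<(\tau/R)\max(1,|x|)\}$.

\begin{lemma}\label{lem:D}
The set $D$ is a hyperconvex domain containing $\RR^d$, and it is biholomorphic
to a bounded domain. Every $f\in\cH$ extends holomorphically to $D$, with
$\|f\|_E\le C_E\|f\|_\cH$ for compact $E\subset D$.
\end{lemma}

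\begin{proof}
The set $D$ is open because $\Theta$ is compact. By \eqref{eq:D2} it contains the
segment from each of its points $x+iy$ to $x$, so it is connected. Let $\chi$ map
$\Pi$ conformally onto the unit disc. The function
$\max_{\theta\in\Theta}|\chi(k\cdot z+b)|$ is continuous, psh and less than $1$
on $D$. Its closed sublevel sets at levels below $1$ are compact, since $0$ is
interior to $\Theta$. If $k_1,\dots,k_d$ are linearly independent with
$(k_j,0)\in\Theta$, then $z\mapsto(\chi(k_j\cdot z))_j$ embeds $D$ in the unit
polydisc. The last assertion follows from the integral defining $f$.
\end{proof}

Thus Section~\ref{sec:extremal} applies, and $0<\gamma<\infty$. We write
$\omega=\omega_D$ and $D_\alpha=\{\omega<\alpha\}$, so that $D_1=D$. The unit
ball of $H^\infty(D_\alpha)$ is denoted by $B_\alpha$. The domains $D_\alpha$ are
invariant under conjugation. Hence every $f\in B_\alpha$ equals $f_1+if_2$ with
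$f_1,f_2\in B_\alpha$ real on $K$.

\section{Main Results}\label{sec:main}

\subsection{Characterization of the Interpolation Spaces}

\begin{theorem}\label{thm:spaces}
Let $\sigma$ be of tanh type and let $0<\alpha\le1$. A real function
$f\in L^2(\Omega)$ belongs to $\bigcap_{0<s<\alpha}\cH^s$ if and only if it
extends holomorphically to $D_\alpha$.
\end{theorem}

The source conditions of kernel theory are therefore conditions on analytic
continuation. The sets $D_\alpha$ shrink to $K$ as $\alpha\to0$, because $K$ is
polynomially convex. Hence $\bigcup_{s>0}\cH^s$ is exactly the space of real
analytic functions on $K$.

\subsection{Eigenvalue Decay}

\begin{theorem}\label{thm:weyl}
Let $\sigma$ be of tanh type. For every admissible Hilbert norm $Y$,
\[
\lim_{j\to\infty}\frac{-\log\mu_j^Y}{j^{1/d}}=2\gamma
=4\pi\left(\frac{d!}{\Capa(K,D)}\right)^{1/d}.
\]
\end{theorem}

This covers the Sobolev eigenvalues of \cite{CLP} and, for stable problems, their
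residual and PDE eigenvalues. The exponent does not depend on the differential
operator. It depends on the activation only through $\tau$.

\begin{theorem}\label{thm:wide}
Let $\Theta=R\Theta_1$ with $\Theta_1$ fixed, and let $\mathcal V$ be the
$2d$-dimensional volume of
$\{(x,k)\in\Omega\times\RR^d:(k,-k\cdot x)\in\Theta_1\}$. Then
\[
\gamma=(1+o(1))\,\frac{2\pi\tau}{R\,\mathcal V^{1/d}}\qquad\text{as }R\to\infty .
\]
\end{theorem}

For example, let $\sigma=\tanh$ and $\Theta=[-R,R]^{d+1}$, and let $\Omega$ lie
in the unit $\ell^1$ ball. Then $\gamma\sim\pi^2/(2R|\Omega|^{1/d})$.

\begin{remark}[A closed formula]
Let $\Omega=(-1,1)$ and let $\Theta$ be the disc of radius $R$. Put
$v_0=\arctan(\tau/R)$ and $u_0=\arsinh(\cos v_0)$. The map
$w\mapsto\sinh w/\cos v_0$ takes the strip $|\operatorname{Im}w|<v_0$ onto
$D=\{|y|<(\tau/R)\sqrt{1+x^2}\}$, and it takes $[-u_0,u_0]$ onto $K$. Mapping the
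strip to a disc gives a Gr\"otzsch ring, so
\[
\gamma=\frac\pi2\,\frac{\mathbf K(\sqrt{1-r^2})}{\mathbf K(r)},
\qquad r=\tanh\frac{\pi u_0}{2v_0}.
\]
Here $\mathbf K(r)$ is the complete elliptic integral of the first kind with
modulus $r$.
\end{remark}

\subsection{Error of the Least-Squares Estimator}

The next theorem holds for every analytic activation.

\begin{theorem}\label{thm:ls}
Let $\sigma$ be real analytic on $\RR$ and let Assumption~\ref{ass:analytic}
hold. Write $\mu_j=\mu_j^{\cR_\eta}$ and suppose that all $\mu_j$ are positive.
There is a sequence $\varepsilon_m\to0$ with the following property. For every
large $m$ there are deterministic positive densities $p,q_I,q_B$ and sample sizes
with
\[
n_I+n_B\le(1+\varepsilon_m)m
\]
such that, with probability at least $1-m^{-2}$, the minimizer of \eqref{eq:ls}
is unique and
\[
\mu_{m+1}\le\sup_{\|u^*\|_\cH\le1}\|\hat u_m-u^*\|_{\cR_\eta}^2
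\le\mu_{\lfloor(1-\varepsilon_m)m\rfloor}\,\mu_m^{-\varepsilon_m}.
\]
\end{theorem}

Under the stretched-exponential decay assumed in \cite{CLP}, the upper bound is
$\mu_m^{1-o(1)}$. This is much smaller than the bound of order
$\mu_{\lfloor cm/\log m\rfloor}$ asked for there.

\begin{corollary}\label{cor:rate}
Let $\sigma$ be of tanh type, let \eqref{eq:pde} be stable, and let
Assumption~\ref{ass:analytic} hold. With the sampling of Theorem~\ref{thm:ls} and
with probability at least $1-m^{-2}$,
\[
\sup_{\|u^*\|_\cH\le1}\|\hat u_m-u^*\|_{\cR_\eta}
=\exp\bigl(-(\gamma+o(1))m^{1/d}\bigr).
\]
On the same event, for every $\alpha\in(0,1)$,
\[
\sup_{u^*\in B_\alpha,\ u^*\text{ real on }K}\|\hat u_m-u^*\|_{\cR_\eta}
=\exp\bigl(-(\alpha\gamma+o(1))m^{1/d}\bigr).
\]
Both formulas also hold in the $L^2(\Omega)$ norm. No sequence of
$m$-dimensional trial spaces has a larger exponent on any of these classes.
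\end{corollary}

\begin{remark}[Comparison with polynomials]
Take $\Omega=(-1,1)$, $\Theta=[-R,R]^2$ and $u^*(x)=1/(x^2+\tau^2/R^2)$. This
function is holomorphic in $D$, so the RFM error decays with exponent at least
$\gamma\sim\pi\tau/(2R)$. Best polynomial approximation has exponent
$\arsinh(\tau/R)\sim\tau/R$. For large $R$ the RFM therefore converges
exponentially faster than any polynomial spectral method with the same number of
unknowns. The ratio $\pi/2$ is the one known from conformally mapped methods
\cite{HT}.
\end{remark}

\section{Approximation and Estimation Analysis}\label{sec:analysis}

We first show that a functional which is small on all features is small on all
holomorphic functions on $D$. Theorems~\ref{thm:spaces} and~\ref{thm:weyl} follow
by duality. We then treat the estimator.

\subsection{A Duality Estimate}

In this subsection and the next, $\sigma$ is of tanh type. Fix $q\ge0$, and let
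$\lambda$ be a linear functional on $C^q(K)$ of norm at most one. For an analytic
function $h:\RR\to\CC$, put
\[
\widehat h(\theta)=\lambda\bigl(x\mapsto h(k\cdot x+b)\bigr).
\]
This function is holomorphic and bounded on a complex neighborhood of $\Theta$,
uniformly in $\lambda$. Suppose that
\begin{equation}\label{eq:delta}
\|\widehat\sigma\|_{L^2(\rho_\Theta)}\le\delta<1 .
\end{equation}
All constants and neighborhoods below are independent of $\lambda$ and $\delta$.

\begin{lemma}[Isolating one pole]\label{lem:pole}
Let $c(t)=1/(t-i\tau)$. For every $\varepsilon\in(0,1)$ there are $r,C>0$ such
that $|\widehat{c^d}(\vartheta)|\le C\delta^{1-\varepsilon}$ for all
$\vartheta\in\CC^{d+1}$ with $\dist(\vartheta,\Theta)<r$.
\end{lemma}

\begin{proof}
Call $h$ \emph{controlled} if
$\|\widehat h\|_\Theta\le C_\varepsilon\delta^{1-\varepsilon}$ for every
$\varepsilon\in(0,1)$. By Lemma~\ref{lem:small}, $\sigma$ is controlled. By the
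same lemma, if $h$ is controlled, then such a bound holds on a complex
neighborhood of $\Theta$ depending on $\varepsilon$. It then holds for
$\nabla\widehat h$ on $\Theta$ as well. It suffices to show that $c^d$ is
controlled.

The controlled functions form a linear space. If $h$ is controlled, so are
\[
h'(t),\qquad th'(t),\qquad h(-t),\qquad \int_0^1h(st)\dd s .
\]
Indeed, their transforms are $\partial_b\widehat h$,
$\theta\cdot\nabla\widehat h$, $\widehat h(-\theta)$ and
$\int_0^1\widehat h(s\theta)\dd s$.

Write $c=c_1+ic_2$, where $c_1=t/(t^2+\tau^2)$ and $c_2=\tau/(t^2+\tau^2)$. For
arctan, $c_2=\sigma'$ is controlled. In the other four cases,
$h(t)=\tanh(\pi t/(2\tau))$ is controlled. To see this, note that the logistic
function $\ell$ satisfies $\ell(t)-\ell(-t)=\tanh(t/2)$, that $\ell=\sigma'$ for
softplus, and that $\ell(t)=\int_0^1\sigma'(st)\dd s$ for SiLU. The partial
fraction expansion of $h$ and its M\"obius inverse are
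\[
h(t)=\frac{4\tau}\pi\sum_{j\ge1\text{ odd}}\frac{c_1(t/j)}j,
\qquad
c_1(t)=\frac\pi{4\tau}\sum_{j\ge1\text{ odd}}\frac{\mathfrak m(j)}j\,h(t/j),
\]
where $\mathfrak m$ is the M\"obius function. The terms are $O(j^{-2})$ in $C^q$
on bounded intervals. This justifies the inversion and the termwise application
of $\lambda$. Since $\widehat h(0)=0$, the gradient bound gives
$|\widehat h(\theta/j)|\le C_\varepsilon\delta^{1-\varepsilon}/j$ for
$\theta\in\Theta$. Hence $c_1$ is controlled.

In every case, one of $c_1,c_2$ is controlled. The identity $(tc)'=i\tau c'$
gives $(tc_1)'=-\tau c_2'$ and $(tc_2)'=\tau c_1'$. Therefore $c'$ is controlled.
So is $c(t)=i\tau\int_0^1c'(st)\dd s$, and so is $c^d$, which is a multiple of the
derivative of $c$ of order $d-1$.
\end{proof}

\begin{proposition}\label{prop:dual}
For every $\varepsilon\in(0,1)$ there are a domain $G$ with
$K\subset G\Subset D$ and a constant $C$ such that \eqref{eq:delta} implies
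\[
|\lambda(f)|\le C\delta^{1-\varepsilon}\|f\|_G
\]
for all $f$ holomorphic near $\overline G$.
\end{proposition}

\begin{proof}
Take $r$ from Lemma~\ref{lem:pole}. Decrease it so that
$|k\cdot x+b-i\tau|\ge\tau/2$ for $x\in K$ and for all complex $(k,b)$ within
distance $r$ of $\Theta$. For $z\in\CC^d$, write $Z=(z,1)$, and consider
\[
A=\{z\in\CC^d:\ |\theta\cdot Z-i\tau|\ge r|Z|\ \text{ for all }\theta\in\Theta\}.
\]
This set is closed and lies in $D$. Taking $\theta=0$ shows that it is bounded.
Choose a smoothly bounded domain $G$ with $A\cup K\subset G\Subset D$.

For each $z\in\partial G$, some $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:convex}
|\theta\cdot Z-i\tau|<r|Z| .
\end{equation}
This condition is open in $z$ and convex in $\theta$. Since $\Theta$ is convex, a
partition of unity gives a smooth map $\theta:\partial G\to\Theta$ satisfying
\eqref{eq:convex} at every point. Define
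\[
\vartheta(z)=\theta(z)-\bigl(\theta(z)\cdot Z-i\tau\bigr)\frac{\overline Z}{|Z|^2}
\in\CC^{d+1}.
\]
Then $\dist(\vartheta(z),\Theta)<r$ and $\vartheta(z)\cdot Z=i\tau$. Let $s(z)$
consist of the first $d$ coordinates of $\vartheta(z)$. We obtain
\[
s(z)\cdot(x-z)=\vartheta(z)\cdot(x,1)-i\tau ,
\]
which does not vanish for $z\in\partial G$ and $x$ near $K$.

The Cauchy--Fantappi\`e formula \cite[Chapter~IV]{Range} applies at any $x\in G$
for which $s(z)\cdot(x-z)\ne0$ on $\partial G$. With a constant $C_d$ depending
only on $d$, it reads
\[
f(x)=\int_{\partial G}\frac{f(z)\,\Xi(z)}{(s(z)\cdot(x-z))^d},
\qquad
\Xi=C_d\sum_{j=1}^d(-1)^{j-1}s_j\bigwedge_{l\ne j}\mathrm ds_l
\wedge\mathrm dz_1\wedge\dots\wedge\mathrm dz_d .
\]
The form $\Xi$ does not depend on $x$. Applying $\lambda$ gives
\[
\lambda(f)=\int_{\partial G}f(z)\,\widehat{c^d}(\vartheta(z))\,\Xi(z),
\]
and Lemma~\ref{lem:pole} completes the proof.
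\end{proof}

\subsection{Approximation Error Analysis}

\begin{proposition}\label{prop:approx}
Let $0<\alpha'<\alpha<1$ and $q\ge0$. There is a constant $C$ such that, for
every $f\in B_\alpha$ real on $K$ and every $\delta\in(0,1)$,
\begin{equation}\label{eq:Kfun}
\inf_{g\in\cH}\bigl(\|f-g\|_{C^q(K)}+\delta\|g\|_\cH\bigr)\le C\delta^{\alpha'} .
\end{equation}
\end{proposition}

\begin{proof}
The left side is a seminorm of $f\in C^q(K)$. By the Hahn--Banach theorem it
equals $\lambda(f)$ for a functional $\lambda$ of norm at most one that satisfies
$|\lambda(g)|\le\delta\|g\|_\cH$ on $\cH$. The last condition is
\eqref{eq:delta}. Put $\varepsilon=(\alpha-\alpha')/2$, take $G$ from
Proposition~\ref{prop:dual}, and choose $\beta\in(\alpha,1)$ with
$\overline G\subset D_\beta$.

We split $f$ by the usual $\bar\partial$ argument. Let
$\chi\in C_c^\infty(D_\alpha)$ equal one on $D_{\alpha-\varepsilon}$. Apply
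H\"ormander's theorem \cite[Theorem~4.4.2]{Hor} on the bounded pseudoconvex domain
$D_\beta$, with the psh weight $2\omega\log(1/\delta)$. It gives $h$ with
$\bar\partial h=f\bar\partial\chi$ and
\[
\int_{D_\beta}|h|^2\delta^{2\omega}
\le C\int_{D_\beta}|f\bar\partial\chi|^2\delta^{2\omega}
\le C\delta^{2(\alpha-\varepsilon)} .
\]
The function $F=\chi f-h$ is holomorphic on $D_\beta$, and
$\|F\|_{L^2(D_\beta)}\le C\delta^{\alpha-\varepsilon-1}$. On $D_\varepsilon$ we
have $f-F=h$, so $\|f-F\|_{L^2(D_\varepsilon)}\le C\delta^{\alpha-2\varepsilon}$.
Interior estimates for holomorphic functions and Proposition~\ref{prop:dual} yield
\[
|\lambda(f)|\le|\lambda(f-F)|+|\lambda(F)|
\le C\delta^{\alpha-2\varepsilon}+C\delta^{1-\varepsilon}\delta^{\alpha-\varepsilon-1}
\le C\delta^{\alpha'} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:widths}
For $0<\alpha<1$ and every admissible norm $Y$,
\[
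d_n(B_\alpha;Y)=\exp\bigl(-(\alpha\gamma+o(1))n^{1/d}\bigr).
\]
\end{lemma}

\begin{proof}
For small $\varepsilon>0$, choose smooth strictly pseudoconvex domains $G',G''$
with
$D_{\alpha-\varepsilon}\subset G'\subset D_\alpha\subset G''\subset D_{\alpha+\varepsilon}$.
Theorem~\ref{thm:BN}, monotonicity and \eqref{eq:level} give the claim for
$Y=C(K)$.

Now let $H$ be the Bergman space of square-integrable holomorphic functions on
$D_\beta$, where $0<\beta<1$. On the orthogonal complement of the first $n$
singular vectors of $H\to L^2(\Omega)$, we have
$\|f\|_{L^2(\Omega)}\le d_n(B_H;L^2(\Omega))\|f\|_H$. Lemma~\ref{lem:small} and
Cauchy's estimates therefore give
\[
d_n(B_H;L^2(\Omega))\lesssim d_n(B_H;Y)\lesssim d_n(B_H;L^2(\Omega))^{1-\varepsilon}.
\]
Thus the widths of $B_H$ have the same exponent in all admissible norms. This
exponent is $\beta\gamma$, because
$H^\infty(D_\beta)\subset H\subset H^\infty(D_{\beta'})$ continuously for
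$\beta'<\beta$. Finally, $H^\infty(D_\alpha)$ lies between the Bergman spaces of
$D_{\alpha+\varepsilon}$ and $D_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weyl}]
Put $\delta_n=d_n(B_\cH;Y)$. By Lemma~\ref{lem:D},
$B_\cH\subset C_\alpha B_\alpha$ for every $\alpha<1$. Lemma~\ref{lem:widths}
gives
\[
\liminf_{n\to\infty}n^{-1/d}\log(1/\delta_n)\ge\gamma .
\]
Conversely, fix $0<\alpha'<\alpha<1$. Approximate the real and imaginary parts of
$f\in B_\alpha$ by elements of $\cH$ as in \eqref{eq:Kfun}, and approximate these
from an optimal $n$-dimensional subspace for $B_\cH$. This gives
\[
d_n(B_\alpha;Y)\le C\delta^{\alpha'}+C\delta^{\alpha'-1}\delta_n,
\qquad 0<\delta<1 .
\]
In particular $\delta_n>0$, since otherwise we could let $\delta\to0$. Taking
$\delta=\delta_n$ and using Lemma~\ref{lem:widths}, we find
\[
\limsup_{n\to\infty}n^{-1/d}\log(1/\delta_n)\le\alpha\gamma/\alpha' .
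\]
Let $\alpha'\to\alpha$ and use \eqref{eq:width}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spaces}]
Write $\mu_j=\mu_j^{L^2}$ and $a_j=\langle f,e_j\rangle$. Suppose that $f$ is
holomorphic on $D_\alpha$, and let $0<s<\alpha'<\alpha$. Then $f$ is bounded on
$D_\beta$ for $\alpha'<\beta<\alpha$, so \eqref{eq:Kfun} holds with a constant
depending on $f$. In particular, $f$ lies in the closed span of the $e_j$. For
$g\in\cH$ we have
$\sum_{\mu_j\le\delta^2}\langle g,e_j\rangle^2\le\delta^2\|g\|_\cH^2$. Hence
\[
\sum_{\mu_j\le\delta^2}a_j^2\le C\delta^{2\alpha'} .
\]
Summing over dyadic $\delta$ gives $f\in\cH^s$.

Conversely, let $f\in\cH^s$ for all $0<s<\alpha$, so that
$|a_j|\le C_s\mu_j^{s/2}$. Fix $\beta<1$ and a small $\varepsilon>0$. Since
$\|e_j\|_\cH=\mu_j^{-1/2}$, Lemmas~\ref{lem:D} and~\ref{lem:small} give
$\|e_j\|_{D_\beta}\le C\mu_j^{-1/2}$ and $\|e_j\|_K\le C\mu_j^{-\varepsilon/2}$.
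The function $\log|e_j|$ is psh, so \eqref{eq:level} implies
\[
|e_j(z)|\le C\mu_j^{-(\varepsilon+\omega(z)/\beta)/2},\qquad z\in D_\beta .
\]
By Theorem~\ref{thm:weyl}, $\sum_j\mu_j^{\varepsilon/2}<\infty$. Therefore
$\sum_ja_je_j$ converges uniformly on $D_{\beta(s-2\varepsilon)}$. These domains
exhaust $D_\alpha$.
\end{proof}

\subsection{Estimation Error Analysis}

Let $X$ be a finite disjoint union of cubes $[-1,1]^p$, possibly of different
dimensions. Let $U$ be a disjoint union of complex neighborhoods of these cubes.
The following sampling inequality is proved in Appendix~\ref{app:sampling}. Its
sampling measure does not depend on the realization of the space being sampled.

\begin{proposition}\label{prop:sampling}
There is $\kappa>0$ such that the following holds for all large $N$ and all
$L\ge N^{1/(2d)}$. Let $v_1,\dots,v_N$ be independent random functions, possibly
deterministic, that are holomorphic on $U$ and real on $X$. Let $V$ be their
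span, and suppose that the event
\[
\cE=\{\dim V=N\ \text{ and }\ \|v\|_U\le e^L\|v\|_X\ \text{ for all }v\in V\}
\]
has probability at least $1/2$. Then there is a deterministic probability measure
$\nu$ on $X$, with density at most $N$ and mass at least $1/N$ on each cube, with
this property. If $n=\lceil N+N^{1-\kappa}\rceil$ points $x_i$ are drawn from
$\nu$, independently of each other and of $V$, then
\begin{equation}\label{eq:norming}
\|v\|_X\le\exp(N^{-\kappa}L)\max_{i\le n}|v(x_i)|\qquad\text{for all }v\in V
\end{equation}
with probability at least $\PP(\cE)-N^{-3}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
The lower bound follows from \eqref{eq:width}, since $\hat u_m\in\Sigma_m$.

For the upper bound, regard $Pu=(\cL u,\sqrt\eta\,\cB u)$ as a function on the
disjoint union $K\sqcup\partial\Omega$, which carries the measure
$\bar\rho=\rho_I+\rho_B$. Let $X$ be the disjoint union of the cubes that
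parametrize $K$ and $\partial\Omega$. We identify functions with their pullbacks
to $X$, and measures on $X$ with their images. We do the same for $\Theta$. Then
\[
\|u\|_{\cR_\eta}=\|Pu\|_{L^2(\bar\rho)}\le\sqrt2\,\|Pu\|_X .
\]
The kernel $\Psi(\cdot,\theta)=P\phi(\cdot,\theta)$ is holomorphic and bounded on
a product of complex neighborhoods of $X$ and $\Theta$. Polynomial approximation
on the cubes of $X$ can be carried out in at most $d$ variables, so
$\mu_j\le Ce^{-cj^{1/d}}$ as in \cite[Appendix~B]{CLP}. Put
$L_0=\log(1/\mu_m)$. Then $L_0\gtrsim m^{1/d}$, and every fixed power of $m$ is
$\mu_m^{-o(1)}$. Let
\[
\Psi(x,\theta)=\sum_j\mu_j^{1/2}\psi_j(x)\tilde\psi_j(\theta)
\]
be the singular value decomposition in $L^2(\bar\rho\otimes\rho_\Theta)$. Let
$\kappa$ and $\kappa'$ be the exponents of Proposition~\ref{prop:sampling} for
$X$ and for the cubes of $\Theta$, respectively.

\emph{Step 1: the features.}
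Put $N=\lfloor m-2m^{1-\kappa'}\rfloor$ and
$V=\operatorname{span}\{\tilde\psi_1,\dots,\tilde\psi_N\}$. Each $v\in V$ has the
form $v(\theta)=\langle\Psi(\cdot,\theta),h\rangle$ with
$\|h\|_{L^2(\bar\rho)}\le\mu_m^{-1/2}\|v\|_\Theta$. So
Proposition~\ref{prop:sampling} applies to this deterministic space with $L=L_0$.
It provides a density $p\le Cm$ such that, with probability $1-O(m^{-3})$,
\begin{equation}\label{eq:L1}
\|v\|_\Theta\le\Lambda_1\max_{i\le m}|v(\theta_i)|\quad(v\in V),
\qquad \Lambda_1=\mu_m^{-o(1)} .
\end{equation}
The sum of the first $N$ terms of $\Psi$ is
\[
\Psi_N(x,\theta)=\sum_{j\le N}\mu_j^{-1/2}
\langle\Psi(\cdot,\theta),\psi_j\rangle\langle\Psi(x,\cdot),\tilde\psi_j\rangle .
\]
By Bessel's inequality it is bounded by $C\mu_m^{-1/2}$ on the complex
neighborhood. The squared $L^2$ norm of $\Psi-\Psi_N$ is
\[
\sum_{j>N}\mu_j\le\mu_N^{1-\varepsilon}\sum_j\mu_j^\varepsilon
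\le C_\varepsilon\mu_N^{1-\varepsilon}.
\]
Lemma~\ref{lem:small}, applied on products of cubes, shows that
$\Delta:=\|\Psi-\Psi_N\|_{X\times\Theta}\le\mu_N^{1/2}\mu_m^{-o(1)}$.

Let $\lambda$ be a signed measure on $X$ of norm at most one that annihilates
$P\Sigma_m$. The function $F(\theta)=\int\Psi(x,\theta)\dd\lambda(x)$ vanishes at
every $\theta_i$, and it is within $\Delta$ of an element of $V$, uniformly on
$\Theta$. By \eqref{eq:L1}, $\|F\|_\Theta\le(1+\Lambda_1)\Delta$. For $u\in\cH$
we have $|\int Pu\dd\lambda|\le\|F\|_\Theta\|u\|_\cH$. The Hahn--Banach theorem
now gives
\begin{equation}\label{eq:best}
\inf_{v\in\Sigma_m}\|P(u-v)\|_X\le\mu_N^{1/2}\mu_m^{-o(1)}\|u\|_\cH,\qquad u\in\cH .
\end{equation}

\emph{Step 2: growth of the trial functions.}
Fix $j$ and condition on all $\theta_i$ with $i\ne j$. There is a unit vector
$h\in\operatorname{span}\{\psi_1,\dots,\psi_m\}$ orthogonal to the $m-1$
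functions $\Psi(\cdot,\theta_i)$, $i\ne j$. The function
$F(\theta)=\langle\Psi(\cdot,\theta),h\rangle$ is bounded by $C$ on a complex
neighborhood of $\Theta$, and
$\|F\|_\Theta\ge\|F\|_{L^2(\rho_\Theta)}\ge\mu_m^{1/2}$. Since $p\le Cm$,
Lemma~\ref{lem:remez} gives $|F(\theta_j)|\ge e^{-CL_0\log m}$ with probability at
least $1-m^{-4}$. By a union bound, with probability at least $1-m^{-3}$,
\[
\max_j|a_j|\le e^{CL_0\log m}\Bigl\|\sum_ja_j\Psi(\cdot,\theta_j)\Bigr\|_{L^2(\bar\rho)}
\qquad\text{for all }a\in\RR^m .
\]
This implies the event $\cE$ for the $m$ independent functions
$\Psi(\cdot,\theta_j)$, with $L=CL_0\log m$.

\emph{Step 3: the collocation points.}
Proposition~\ref{prop:sampling} gives a deterministic measure $\nu$ on $X$. With
probability $1-O(m^{-3})$, a sample of $n=\lceil m+m^{1-\kappa}\rceil$ points from
$\nu$ satisfies
\begin{equation}\label{eq:L2}
\|Pv\|_X\le\Lambda_2\max_i|Pv(x_i)|\quad(v\in\Sigma_m),
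\qquad \Lambda_2=e^{Cm^{-\kappa}L_0\log m}=\mu_m^{-o(1)} .
\end{equation}
Let $t$ be the mass that $\nu$ gives to the interior cubes. Let $q_I$ and $q_B$
be the densities of its normalized interior and boundary parts, so that
$q_I,q_B\le Cm^2$. Set
\[
n_I=\lceil tn+n^{3/4}\rceil,\qquad n_B=\lceil(1-t)n+n^{3/4}\rceil .
\]
By Hoeffding's inequality, the two collocation samples can be coupled to contain
the sample from $\nu$, except with probability $2e^{-2\sqrt n}$. So \eqref{eq:L2}
holds for the collocation points, and $n_I+n_B=m+o(m)$.

\emph{Step 4: the least-squares solution.}
Listing all collocation points as $x_i$, write \eqref{eq:ls} as
$\sum_iw_i|P(u-u^*)(x_i)|^2$. For large $m$ every weight satisfies
$w_i\ge m^{-4}$. Also $\EE\sum_iw_i\le2$, so $\sum_iw_i\le m^4$ with probability
at least $1-2m^{-4}$. The minimizer is unique by Step~2 and \eqref{eq:L2}. For any
$v\in\Sigma_m$, minimality and the triangle inequality give
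\[
\max_i|P(\hat u_m-v)(x_i)|\le2m^4\|P(v-u^*)\|_X .
\]
Together with \eqref{eq:L2}, this shows that every $u^*$ analytic near $K$
satisfies
\begin{equation}\label{eq:quasi}
\|\hat u_m-u^*\|_{\cR_\eta}\le\mu_m^{-o(1)}\inf_{v\in\Sigma_m}\|P(v-u^*)\|_X .
\end{equation}
Estimates \eqref{eq:best} and \eqref{eq:quasi} prove the upper bound. All $o(1)$
terms are deterministic and independent of $u^*$, and the total failure
probability is $O(m^{-3})$. To make the three densities positive, mix each with a
fraction $m^{-4}$ of the constant density. This changes the law of the samples by
$O(m^{-3})$ in total variation and does not affect Step~4.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The first formula follows from Theorems~\ref{thm:weyl} and~\ref{thm:ls}. For the
second, let $u^*\in B_\alpha$ be real on $K$, let $\alpha'<\alpha$, and put
$\delta=e^{-\gamma m^{1/d}}$. Apply Proposition~\ref{prop:approx} with $q$ at
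least the orders of $\cL$ and $\cB$. It gives $g\in\cH$ with
\[
\|P(u^*-g)\|_X\le C\delta^{\alpha'},\qquad \|g\|_\cH\le C\delta^{\alpha'-1}.
\]
By Theorem~\ref{thm:weyl}, the factor in \eqref{eq:best} is $\delta^{1-o(1)}$ and
the factor in \eqref{eq:quasi} is $\delta^{-o(1)}$. Hence
$\|\hat u_m-u^*\|_{\cR_\eta}\le\delta^{\alpha'-o(1)}$. Let $\alpha'\to\alpha$.
Stability transfers the upper bounds to $L^2(\Omega)$. The lower bounds hold in
both norms and for every $m$-dimensional trial space, by \eqref{eq:width},
Theorem~\ref{thm:weyl} and Lemma~\ref{lem:widths}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For tanh-type activations, the parameter set of the RFM determines an explicit
complex domain $D$. Holomorphic continuation within $D$ describes the
interpolation spaces of the RKHS, and the capacity of $\overline\Omega$ in $D$
gives the exact exponent of the eigenvalues. For analytic problems, the direct
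least-squares estimator attains this exponent from independent samples, with
asymptotically one equation per unknown.

The results on the estimator have two limitations. They assume exact arithmetic,
and their sampling densities depend on $m$ and are not given in closed form. The
number $\gamma$ bounds the exponent for every choice of parameters in $\Theta$,
but we have not determined the exponent for uniform sampling. Nonconvex parameter
sets also remain open, since convexity is what makes the selection in
\eqref{eq:convex} possible.

\appendix
\section{Auxiliary Results}\label{app:aux}

\subsection{Proofs of Lemmas~\ref{lem:small} and~\ref{lem:remez}}
\label{app:classical}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Normalize $\|f\|_U=1$. By the cone condition, each $x\in E$ is a vertex of a
parallelepiped $Q\subset E$ congruent to a fixed one. If the latter is small
enough, the Taylor polynomial $T_n$ of degree $n$ of $f$ at $x$ satisfies
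$|f-T_n|\le C2^{-n}$ on a complex ball about $x$ of fixed radius that contains
$Q$. Expanding $T_n$ in Legendre polynomials on $Q$ gives
\[
|T_n(z)|\le C(n+1)^Ce^{Cn\sqrt r}\|T_n\|_{L^2(Q)},\qquad |z-x|\le r\le1 .
\]
For small $r=r(\varepsilon)$ it follows that
$|f(z)|\le C2^{\varepsilon n}(\|f\|_{L^2(E)}+2^{-n})$. Optimize over $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remez}]
Let $x_0$ maximize $|f|$ on $E$. For $x\in\partial E$, the function
$g(\zeta)=f(x_0+\zeta(x-x_0))$ is bounded by one on a fixed convex neighborhood of
$[0,1]$, and $|g(0)|\ge e^{-L}$. Map this neighborhood conformally onto a disc and
apply Cartan's minimum modulus estimate \cite[Lecture~11]{Levin}. For $0<s<1$, it
gives $\log|g|\ge-CL\log(C/s)$ on $[0,1]$ outside a set of length $s$. Take
$s=C'e^{-t/C'}$ with $C'$ large, and integrate in polar coordinates about $x_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampling}}\label{app:sampling}

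We first bound point values of psh functions by finitely many real averages. The
leading constant in this bound must be exactly one.

\begin{lemma}\label{lem:avg}
For $0<\xi<1/2$ there is a partition of the cubes of $X$ into $M\le C\xi^{-C}$
Borel cells $X_a$ with the following property. There are probability densities
$w_a\le C\xi^{-C}$, each supported in the cube containing $X_a$, such that
\[
\sup_{X_a}g\le\int_Xg\,w_a\dd x+C\xi
\]
for every continuous psh function $g:U\to[0,1]$.
\end{lemma}

\begin{proof}
First let $g$ be continuous and subharmonic near the closed unit disc, with
values in $[0,1]$. For non-real $\zeta$, put
$P_\zeta(t)=|\operatorname{Im}\zeta|/(\pi|t-\zeta|^2)$. On the unit circle we have
$\int_{|t|>1}P_\zeta\dd t=1/2$. The maximum principle on each half-disc therefore
gives, for $|\zeta|\le1/2$,
\[
g(\zeta)\le\int_{-1}^1gP_\zeta\dd t+2\int_{|t|>1}P_\zeta\dd t
\le\int_{-1}^1gP_\zeta\dd t+C|\zeta| .
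\]
For $|z|\le\xi^2$, the Poisson inequality bounds $g(z)$ by $C\xi$ plus the mean of
$g$ over the circle $|\zeta|=\xi$. Discard the arcs where
$|\operatorname{Im}\zeta|<\xi^2$, at a cost of $O(\xi)$. On the remaining arcs
$P_\zeta\le\xi^{-2}$. We obtain a function $0\le w\le\xi^{-2}$, independent of $g$
and of integral at most one, such that
\[
g(z)\le\int_{-1}^1g\,w\dd t+C\xi,\qquad |z|\le\xi^2 .
\]

Now consider a cube $[-1,1]^p$ of $X$. Apply this inequality in each variable of
\[
(z_1,\dots,z_p)\mapsto g\bigl(\cos(a_1+hz_1),\dots,\cos(a_p+hz_p)\bigr).
\]
Here $h>0$ is small and depends only on $U$, and $a$ runs over a grid in
$[0,\pi]^p$ of spacing at most $h\xi^2$. The images of $[-\xi^2,\xi^2]^p$ cover the
cube, and we make them disjoint to obtain the cells. In each coordinate, the image
of $w\dd t$ has density at most $C\xi^{-2}(1-x^2)^{-1/2}$. Discard its part where
$1-x^2<\xi^6$, at a cost of $O(\xi)$. The remaining product density is at most
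$C\xi^{-5p}$. Add a nonnegative constant to make its mass one, which can only
increase the integral of $g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
Apply Lemma~\ref{lem:avg} with $\xi=N^{-\kappa_1}$. Take $0<\kappa_1<1/(2d)$ so
small that $M\le N^{1/4}$ and $w_a\le N^{1/4}$ for large $N$. Then
$\xi L\ge\log N$ for large $N$. Put $\Lambda=Ne^{\sqrt\xi L}$.

For points $x_1,\dots,x_N\in X$, let $T$ be the largest dimension of a subspace of
$V$ on which
\begin{equation}\label{eq:rank}
\|v\|_X\le\Lambda\max_{i\le N}|v(x_i)| .
\end{equation}
Changing one point $x_i$ changes $T$ by at most one, because we may pass to the
functions vanishing at $x_i$. Changing one function $v_i$ also changes $T$ by at
most one, because we may intersect with the span of the others. Neither statement
requires $\cE$.

\emph{Step 1: a stratified sample for a fixed space.}
Fix a realization in $\cE$. Let $y_1,\dots,y_N\in X$ maximize
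$|\det(v_j(y_i))|$. The Lagrange basis $\ell=(\ell_1,\dots,\ell_N)^\top$ of $V$ at
these points satisfies $\|\ell_j\|_X\le1$, and hence $\|\ell_j\|_U\le e^L$. Define
\[
J(x_1,\dots,x_N)=\log\det\Bigl(e^{-2L}I+\sum_i\ell(x_i)\ell(x_i)^*\Bigr).
\]
Then $J(y_1,\dots,y_N)\ge0$. As a function of one point $x\in U$, $J$ is a constant
plus $\log(1+\ell(x)^*A^{-1}\ell(x))$ with $A\succeq e^{-2L}I$. This function is
continuous and psh, with values in $[0,5L]$.

Replace the $y_i$ one at a time by independent points $x_i$, where $x_i$ has
density $w_a$ if $y_i\in X_a$. Lemma~\ref{lem:avg} gives $\EE J\ge-C\xi LN$. The
eigenvalues of $\sum_i\ell(x_i)\ell(x_i)^\top$ are at most $N^2$. If $S$ of them
are below $e^{-2\sqrt\xi L}$, then
\[
J\le N\log(2N^2)-2\sqrt\xi LS .
\]
Hence $\EE S\le C\sqrt\xi N$. If the coefficient vector of $v=\sum_jc_j\ell_j$ lies
in the span of the other eigenvectors, then
\[
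\|v\|_X\le\sqrt N|c|\le\sqrt Ne^{\sqrt\xi L}\Bigl(\sum_iv(x_i)^2\Bigr)^{1/2},
\]
which implies \eqref{eq:rank}. By Markov's inequality, $T\ge N-C_0\sqrt\xi N$ with
probability at least $1/2$, for a fixed constant $C_0$.

\emph{Step 2: one measure for most spaces.}
Say that a vector $(N_a)_{a\le M}$ of nonnegative integers with sum $N$
\emph{suits} $V$ if an independent sample with $N_a$ points from each $w_a$ gives
$T\ge N-C_0\sqrt\xi N$ with probability at least $1/2$. By Step~1, on $\cE$ some
vector suits $V$. There are at most $(N+1)^M$ vectors. So one deterministic vector
suits $V$ with probability at least $\frac12(N+1)^{-M}$. Fix it, and let $\nu_1$
have density $\sum_a(N_a/N)w_a$.

Draw $x_1,\dots,x_N$ from $\nu_1$, independently of each other and of $V$, by first
drawing their labels $a$. The most probable vector of label counts is $(N_a)$, so
it occurs with probability at least $(N+1)^{-M}$. Therefore
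\[
\PP\bigl(T\ge N-C_0\sqrt\xi N\bigr)\ge\tfrac14(N+1)^{-2M}.
\]
McDiarmid's inequality \cite{McD}, applied to the $2N$ independent arguments of
$T$, gives $\PP(|T-\EE T|\ge u)\le2e^{-u^2/N}$. Comparing the two bounds shows that
\[
\EE T\ge N-C_0\sqrt\xi N-C\sqrt{MN\log N}.
\]
Now take $u=N^{3/4}$. With probability at least $1-2e^{-\sqrt N}$, we get
$T\ge N-s$, where $s=\lceil CN^{1-\kappa_1/2}\rceil$.

\emph{Step 3: the remaining directions.}
Condition on $V$ and $x_1,\dots,x_N$, and suppose that $\cE$ holds and
$T\ge N-s$. Give $V$ the Euclidean norm $|v|=(\sum_jv(y_j)^2)^{1/2}$, which is
within a factor $\sqrt N$ of $\|v\|_X$. By the min-max principle, the map
$v\mapsto(v(x_i))_i$ has at most $s$ singular values below $(\sqrt N\Lambda)^{-1}$.
Let $W$ be the span of their singular vectors. If $v=v'+w$ with $v'\perp W$ and
$w\in W$, then
\begin{equation}\label{eq:good}
\|v'\|_X\le N^{3/2}\Lambda\max_{i\le N}|v(x_i)| .
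\end{equation}

Apply Lemma~\ref{lem:avg} again, with $\xi'=N^{-\kappa_2}$. Take
$0<\kappa_2<\kappa_1/2$ so small that the number $M'$ of densities $w_a'$ is at
most $N^{\kappa_1/8}$. Let $\nu_2$ be their uniform mixture.

Let $w\in W$ with $\|w\|_X=1$. The function
\[
g=\frac{L+\max(\log|w|,-L)}{2L}
\]
is continuous and psh on $U$, takes values in $[0,1]$, and has maximum $1/2$ on
$X$. So $\int(\frac12-g)w_a'\dd x\le C\xi'$ for some $a$. By Markov's inequality,
one of the two sets $\{\pm w\ge e^{-C\xi'L}\}$ has $\nu_2$-measure at least
$\beta=1/(4M')$.

These sets belong to the class $\{\{w\ge1\}:w\in W\}$, whose VC dimension is at
most $s+1$. By the $\varepsilon$-net theorem \cite{HW,BEHW}, a sample of at least
$C\beta^{-1}(s\log(2/\beta)+\sqrt N)$ independent points from $\nu_2$ meets every
member of the class of measure at least $\beta$, except with probability
$e^{-\sqrt N}$. Put
\[
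\kappa=\min(\kappa_1/8,\kappa_2/2),\qquad t=N^{-\kappa}/4 .
\]
For large $N$, a sample of $\lfloor tN/2\rfloor$ points $x_i'$ is enough. It gives
\[
\|w\|_X\le e^{C\xi'L}\max_i|w(x_i')|\qquad\text{for all }w\in W .
\]
Apply this to $w=v-v'$ and use \eqref{eq:good}. We find that $\|v\|_X$ is at most
$3N^{5/2}e^{C\xi'L}$ times the maximum of $|v|$ over both samples. For large $N$
this factor is at most $\exp(N^{-\kappa}L)$.

Finally, let $\nu=(1-t)\nu_1+t\nu_2$. Its density is at most $N$, and each cube has
mass at least $t/M'\ge1/N$. By Hoeffding's inequality, $n\ge N(1+4t)$ draws from
$\nu$ include $N$ draws from $\nu_1$ and $\lfloor tN/2\rfloor$ draws from $\nu_2$,
except with probability $2e^{-ct^2N}$. The exceptional probabilities add up to less
than $N^{-3}$ for large $N$. This proves \eqref{eq:norming}.
\end{proof}

\section{Proof of Theorem~\ref{thm:wide}}\label{app:wide}

Let $S_x=\{k:(k,-k\cdot x)\in\Theta_1\}$, so that
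$\mathcal V=\int_\Omega|S_x|\dd x$. Put
$v_x(y)=(R/\tau)\max_{k\in S_x}k\cdot y$. The $v_x$ are norms that depend
continuously on $x$, and $D=\{x+iy:v_x(y)<1\}$ by \eqref{eq:D2}. Fix
$0<\varepsilon<1/4$. Choose $0<h<\varepsilon$, independent of $R$, such that $v_x$
and $v_{x_0}$ agree within a factor $1+\varepsilon$ when $x_0\in K$ and
$|x-x_0|\le h$. Let $R$ be large.

\emph{Lower bound for $\omega$.}
For $x_0\in K$ and $k\in S_{x_0}$, consider the pluriharmonic function
\[
u(x+iy)=(R/\tau)\,k\cdot y-2h^{-2}\bigl(|x-x_0|^2-|y|^2\bigr).
\]
On $D\cap\{|x-x_0|\le h\}$ we have $|y|=O(1/R)$. There $u\le1+2\varepsilon$, and
$u<0$ where $|x-x_0|=h$. Also $u\le0$ on $\RR^d$. So $\max(u,0)/(1+2\varepsilon)$,
extended by zero to the rest of $D$, competes in the definition of $\omega$.
Maximizing over $k$ gives
\[
\omega(x_0+iy)\ge v_{x_0}(y)/(1+2\varepsilon).
\]

\emph{Upper bound for $\omega$.}
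Let $x_0\in\Omega_h=\{x\in\Omega:\dist(x,\partial\Omega)>h\}$, and let
$v_{x_0}(y_0)=1/(1+2\varepsilon)$. Put $H=h/|y_0|$, so that $H\gtrsim hR$. The
function $\zeta\mapsto\omega(x_0+\zeta y_0)$ is subharmonic and at most one on the
rectangle $|\operatorname{Re}\zeta|\le H$, $0\le\operatorname{Im}\zeta\le1$. It
vanishes on the bottom side. With $P_\zeta$ as in Lemma~\ref{lem:avg}, the maximum
principle bounds it by $\operatorname{Im}\zeta+2\int_{|t|>H}P_\zeta\dd t$. On the
imaginary axis this is at most $(1+C/H)\operatorname{Im}\zeta$. Hence
\[
\omega(x_0+iy)\le(1+3\varepsilon)v_{x_0}(y)\qquad\text{when }v_{x_0}(y)\le1/2 .
\]

\emph{The capacity.}
Near each $x_1\in\Omega_h$, the two bounds place $\omega$ between
$(1-C\varepsilon)v_{x_1}(y)$ and $(1+C\varepsilon)v_{x_1}(y)$. All three functions
vanish for $y=0$. If $u_1\le u_2$ are locally bounded psh functions, then
$(dd^cu_1)^d\le(dd^cu_2)^d$ on $\{u_1=u_2\}$ \cite[Chapter~3]{GZ}. The function
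$v_{x_1}$ is the support function of $(R/\tau)S_{x_1}$, so
$(dd^cv_{x_1}(y))^d$ is $d!(R/\tau)^d|S_{x_1}|$ times Lebesgue measure on $\RR^d$.
It follows that
\[
\int_{\Omega_h}(dd^c\omega)^d=(1+O(\varepsilon))\,d!\,(R/\tau)^d\int_{\Omega_h}|S_x|\dd x .
\]
The layer $K\setminus\Omega_h$ is covered by $O(hR^d)$ complex balls of radius $c/R$
whose doubles lie in $D$. Since $0\le\omega\le1$, the Chern--Levine--Nirenberg
inequality and scaling bound the mass of $(dd^c\omega)^d$ on each ball by a
constant. Let $R\to\infty$ and then $\varepsilon\to0$. We obtain
\[
\Capa(K,D)=(1+o(1))\,d!\,(R/\tau)^d\,\mathcal V,
\]
and \eqref{eq:D} gives the theorem.\qed

\end{document}
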